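# The Memory–Accuracy Curve of One-Pass Full Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for full conformal prediction keep all $n$ training records. We ask how closely the full conformal set can be reproduced when the records are read once into a memory of $M$ bits. For least squares in the Gaussian linear model of dimension $2\le p\le n/\log^6 n$, we determine the optimal root-mean-square Hausdorff error, up to logarithmic factors in both error and memory. For $M\gtrsim p$ it is

$$
\frac pn\,\mathbf 1\{M<p^2\}\;+\;p^{1/4}n^{-3/4}M^{-1/(2p+2)}\,\mathbf 1\{M<p^{3/2}n^{1/2}\},
$$

where zero means smaller than any fixed power of $1/n$. The lower bounds hold for every one-pass algorithm. When $p\ge\log n$ the curve is a staircase: once Gram matrices fit in memory, further memory is essentially useless until the set can be computed exactly. The last step is attainable more generally. For quadratic loss with any convex regularizer and convex constraints, under subgaussian and density assumptions, $O(\sqrt{np}\log^2 n)$ stored records determine the conformal set exactly with high probability.

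## 1 Introduction

Full conformal prediction [1] tests a candidate label by refitting the model with that label and ranking its residual among the training residuals. Algorithmic work has concentrated on the cost of these refits. There is a closed form for ridge regression [2], a homotopy for the Lasso [3], and an approximate homotopy for convex losses [4]. Li [5] follows the solution path of piecewise smooth, constrained estimators by a differential equation built from second-order information.

All these methods retain the training set, as does the incremental approach of [6]. Li lists this as a limitation and suggests Kronecker-factored approximations as a remedy. Recent work on data streams still assigns $O(np)$ memory to full conformal prediction [7], or develops different procedures [7, 8]. For quadratic loss the fit needs only a Gram matrix, so the obstacle is the rank. Every residual depends on a fit that is unknown until the last record has arrived. This leads to our question:

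> *How accurately can the full conformal set be reproduced from a given amount of memory, and how much memory makes it exact?*

**Table 1:** Storage in related work. Tildes hide logarithmic factors.

| Problem | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Exact conformal set | [2, 3, 5] | all $n$ records | none |
| Exact median of scalars, random order | [9, 10] | $\tilde O(\sqrt n)$ | $\tilde\Omega(\sqrt n)$ |
| Solving $p$ streamed linear equations | [14] | $\tilde O(p^2)$ | $\Omega(p^2)$ |
| Exact conformal set, Gaussian least squares | **this paper** | $\tilde O(p^{3/2}n^{1/2})$ | $\tilde\Omega(p^{3/2}n^{1/2})$ |

The closest results on ranks concern scalars whose values are known on arrival [9, 10, 11]. Our exact algorithm combines the window of Munro and Paterson [9] with the practice of setting aside observations far from a pilot fit [12], and with a stability bound of the kind used in [13]. Quadratic memory barriers for regression appear in [14, 15, 16]. They concern noiseless linear systems, and our bound at $M=p^2$ uses a counting argument in the same spirit. The exponent $3/4$ is that of the Bahadur remainder [17], and the hardness of counting beyond square-root accuracy recalls the gap-Hamming problem [18]. Our main technical contribution is the lower bound that holds all the way to $M\approx p^{3/2}n^{1/2}$.

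### 1.1 Our contributions

**The whole curve.** For Gaussian least squares with $2\le p\le n/\log^6n$, we give matching upper and lower bounds, up to logarithms, at every memory size above $p$ (Theorem 1).

**Limits of compressed information.** In this model, with $p\ge\log^2n$, a one-pass summary of $o(p^2)$ bits errs by order $p/n$. This includes Kronecker-factored summaries of that size. For $p\ge\log n$, Gram matrices and a few counters are optimal up to logarithms until the exactness threshold is reached (Theorems 2, 3 and 5).

**Exactness without the training set.** For quadratic loss with a convex regularizer, under Assumption 1, one pass yields the exact set with high probability. The summary used at prediction time has only $O(p^2\log^2n)$ numbers (Theorem 4).

## 2 Background

**Notation.** Put $L=\log n$, $\bar p=p+L$ and $N=\sqrt{np}$. The level $\alpha\in(0,1)$ is fixed, $n$ is sufficiently large, and throughout
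$$2\le p\le n/L^6 .$$
An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-b}$, for any prescribed constant $b$. Constants $c,C$ may change from line to line and depend only on $\alpha$, $b$ and the constant $K$ below. For a set $E$ of records, $G_E$ is the Gram matrix of the vectors $(x_i,y_i)$, $i\in E$, and $H_E=\sum_{i\in E}x_ix_i^\top$. We drop the subscript when $E$ is the whole sample.

### 2.1 Model and assumptions

The records $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. The estimator $\hat w$ minimizes
$$
\tfrac12\sum_{i=1}^n(y_i-x_i^\top w)^2+n\,\Omega(w),\tag{1}
$$
where $\Omega$ is proper, closed and convex. It may depend on $n$ and take the value $+\infty$. This covers the Lasso, nonnegative least squares and graph-guided fused penalties. Let $w^*$ minimize $\frac12\mathbb E(y_1-x_1^\top w)^2+\Omega(w)$. Put $e_i=y_i-x_i^\top w^*$, and let $q$ be the $(1-\alpha)$-quantile of $|e_1|$.

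**Assumption 1.** *For a constant $K$, the following hold.*

1. *$\mathbb Ex_1x_1^\top\succeq I/K$.*
2. *Every unit linear functional of $(x_1,e_1)$ has subgaussian norm at most $K$.*
3. *Given $x_1$, the label has a density bounded by $K$.*
4. *The density of $|e_1|$ is at least $1/K$ on $[q-1/K,q+1/K]$.*

**Definition 1 (Gaussian model).** *Here $\Omega=0$, $x_i\sim\mathcal N(0,I_p)$, and $e_i\sim\mathcal N(0,1)$ is independent of $x_i$. The parameter $w^*$ is unknown, with $\|w^*\|\le1$.*

This model satisfies Assumption 1. Writing $F(t)=\mathbb P(|\mathcal N(0,1)|\le t)$, it has $F(q)=1-\alpha$.

### 2.2 Conformal prediction

Given a test covariate $x$ and a candidate label $z$, let $w(z)$ minimize (1) plus $\frac12(z-x^\top w)^2$. Put $k=\lceil(1-\alpha)(n+1)\rceil$. The full conformal set is
$$
\Gamma(x)=\bigl\{z\in\mathbb R:\ |z-x^\top w(z)|\le \text{the $k$-th smallest of } |y_i-x_i^\top w(z)|,\ i\le n\bigr\}.
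$$
We write $\hat t$ for the $k$-th smallest of the numbers $|y_i-x_i^\top\hat w|$.

**Definition 2 (One-pass algorithm).** *An $M$-bit algorithm holds a state in $\{0,1\}^M$. It updates the state by an arbitrary measurable function of the state, the current record, its index and a random seed. After the last record it receives $x$ and outputs an interval $\tilde\Gamma$. Its risk in the Gaussian model is*
$$\bigl(\mathbb E\min\{d_H(\tilde\Gamma,\Gamma(x)),1\}^2\bigr)^{1/2},$$
*where $d_H$ is Hausdorff distance and $x\sim\mathcal N(0,I_p)$ is independent of the records. Let $\mathcal E(M)$ be the infimum over algorithms of the worst risk over $w^*$.*

## 3 Main results

### 3.1 The curve

Define
$$R(M)=p^{1/4}n^{-3/4}M^{-1/(2p+2)}=\frac{\sqrt N}{n}\,M^{-1/(2p+2)},$$
and write $u\approx v$ when $L^{-6}\le u/v\le L^6$.

**Theorem 1.** *In the Gaussian model:*

1. *If $pL^5\le M\le p^2/L^5$, then $\mathcal E(M)\approx p/n+R(M)$.*
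2. *If $p^2L^5\le M\le p^{3/2}n^{1/2}/L^5$, then $\mathcal E(M)\approx R(M)$.*
3. *If $M\ge p^{3/2}n^{1/2}L^5$, then $\mathcal E(M)\le n^{-b}$ for any fixed $b$.*

The exactness threshold is the geometric mean of the data size $np$ and the Hessian size $p^2$.

For fixed $p$, the error decreases slowly from $n^{-3/4}$ to $n^{-3/4-1/(4p+4)}$ and then collapses at $M\approx\sqrt n$. For $p\ge L$, the factor $M^{-1/(2p+2)}$ lies in $[e^{-1},1]$ for all $M\le n^2$, so the curve is flat between its jumps. When $p=\sqrt n$, for example, the error is $n^{-1/2}$ from $M\approx\sqrt n$ to $M\approx n$. It is then $n^{-5/8}$ until $M\approx n^{5/4}$, and negligible afterwards.

### 3.2 Lower bounds

Both bounds hold in the Gaussian model with $w^*=0$, even if the algorithm knows the distribution.

**Theorem 2.** *If $1\le M\le p^{3/2}n^{1/2}/L^5$, every $M$-bit algorithm has risk at least $R(M)/L^3$.*

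Since $R(M)\ge cn^{-5/6}$ in this range, no such algorithm is within $1/n$ of $\Gamma(x)$ with probability $1-n^{-2}$.

The proof views the second half of the stream as a Gaussian query to the first half. An accurate interval reveals how many of about $N$ random halfspaces contain that query. The high-degree Hermite components of this count cannot be compressed.

**Theorem 3.** *If $p\ge L^2$ and $M\le p^2/5$, every $M$-bit algorithm has risk at least $cp/n$.*

Refitting widens the interval by the factor $1+x^\top H^{-1}x$, which is about $1+p/n$. A subquadratic summary therefore errs by as much as the entire effect of refitting.

### 3.3 Exact conformalization

**Theorem 4.** *Under Assumption 1, consider Algorithm 1 in exact arithmetic. With high probability:*

1. *It holds one Gram matrix and at most $CL^2\sqrt{np}$ records during the pass.*
2. *It retains at most $CpL^2$ records afterwards.*
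3. *Simultaneously for all $x$ with $\|x\|\le L\sqrt p$ and all $z\in\mathbb R$, it accepts $z$ if and only if $z\in\Gamma(x)$.*

The theorem does not require $\Gamma(x)$ to be an interval or $\Omega$ to be piecewise smooth.

## 4 Conformalization algorithms

Let $J$ be the largest integer with $2^{-J}n\ge pL^5$, and put $n_j=\lceil2^{j-J}n\rceil$. Divide the stream into blocks $E_0=\{1,\dots,n_0\}$ and $E_j=\{n_{j-1}+1,\dots,n_j\}$ for $1\le j\le J$. Their sizes $m_j$ are of order $n_j$. Set
$$\lambda_j=L^2\sqrt{p/n_j}\le L^{-1/2},\qquad k_j=\lceil(1-\alpha)(n_j+1)\rceil .$$

**Algorithm 1: One-pass exact conformalization**

1. Maintain the Gram matrix of all records read. Store $E_0$ in a buffer and set a counter $\ell=0$.
2. For $j=0,\dots,J$:
   - Compute $w_j$, the minimizer of (1) with $n_j$ in place of $n$.
   - Let $q_j$ be the $(k_j-\ell)$-th smallest absolute residual of $w_j$ in the buffer.
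   - If $j<J$, read $E_{j+1}$. Store a record if its absolute residual at $w_j$ is within $\lambda_j$ of $q_j$. Otherwise discard it, increasing $\ell$ if that residual is below $q_j$.
3. Apply the same rule to the buffer, with fit $w_J$, centre $q_J$ and window $4q_JpL^2/n$.
4. On a query $(x,z)$, compute $w(z)$ from the Gram matrix. Accept if $|z-x^\top w(z)|$ is at most $2q_J$ and at most the $(k-\ell)$-th smallest absolute residual of $w(z)$ in the buffer.

### 4.1 Below the exactness threshold

The next two algorithms are for the Gaussian model. For a set $E$ of $m$ records, define
$$
\mathsf c_E(w,t)=\#\{i\in E:|y_i-x_i^\top w|\le t\},\qquad
\rho_E(w)^2=\frac1m\sum_{i\in E}(y_i-x_i^\top w)^2,
$$
$$
\mathsf d_E(w,t)=\mathsf c_E(w,t)-mF\bigl(t/\rho_E(w)\bigr).
$$
The Gram matrix $G_E$ determines $\rho_E$. A subscript $j$ stands for $E_j$. Both algorithms compute the pilots
$$
v_0=0,\qquad v_{j+1}=\frac1{n_j}\sum_{l\le j}\sum_{i\in E_l}\bigl(v_l+x_i(y_i-x_i^\top v_l)\bigr).
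$$

**First-order sketch.** Output the interval with centre $x^\top v_{J+1}$ and radius
$$
\tilde t=q+\frac{k-\sum_{j\ge1}\mathsf c_j(v_j,q)}{nF'(q)}.
$$

**Second-order sketch.** Store each $G_j$. Put $M_0=\lfloor M/L^3\rfloor$ and $a_j=6\lambda_jM_0^{-1/(p+1)}$. For $j\ge1$, take $a_j$-nets of the ball of radius $2\lambda_j$ about $v_j$ and of the interval $[q-\lambda_j,q+\lambda_j]$. By the usual volume bound their product can be chosen to have at most $M_0$ points. Maintain $\mathsf c_j$ at each of these points.

At the end, let $\pi_j(t)$ be the product-net point nearest to $(\hat w,t)$, and put
$$
\hat{\mathsf c}(t)=\sum_{j\ge0}m_jF\bigl(t/\rho_j(\hat w)\bigr)+\sum_{j\ge1}\mathsf d_j(\pi_j(t)).
$$
Choose $\tilde t\in[q-\lambda_J,q+\lambda_J]$ minimizing $|\hat{\mathsf c}(t)-k|$ to within $1$. Output the interval with centre $x^\top\hat w$ and radius $(1+x^\top H^{-1}x)\tilde t$.

### 4.2 Efficiency

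**Theorem 5.** *In the Gaussian model, the first-order sketch uses $O(pL)$ bits and has risk at most $C\bigl(L^5p/n+L^{3/2}R(1)\bigr)$. If $p^2L^5\le M\le p^{3/2}n^{1/2}$, the second-order sketch uses at most $M$ bits and has risk at most $CL^3R(M)$.*

## 5 Conclusion

For Gaussian least squares, the one-pass memory–accuracy curve of full conformal prediction is determined up to logarithms. Its exactness threshold suffices for every convex regularizer under Assumption 1.

These results concern reproducing the full conformal set. Coverage alone is cheaper, since split conformal prediction provides it. The two sketches carry no distribution-free guarantee, and Algorithm 1 inherits conformal coverage only up to its failure probability. We leave open non-quadratic losses, several passes, and dimensions proportional to $n$.

## A Proofs

### A.1 Preliminaries

We use four published results.

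**(F1)** [19] For $m$ i.i.d. subgaussian vectors in $\mathbb R^{p+1}$, with $\bar p\le m\le n$, w.h.p. the Gram matrix is within $C\sqrt{m\bar p}$ of its mean in operator norm, and every vector has norm at most $C\sqrt{\bar p}$.

**(F2)** [20] For $m\le n$ i.i.d. points and a class of sets of VC dimension $v$, w.h.p. every set $S$ in the class contains $m\mathbb P(S)+O(\sqrt{m\mathbb P(S)vL}+vL)$ points.

**(F3)** [21] A $\mathrm{Bin}(m,1-\alpha)$ variable, $m\le n$, can be coupled with $\zeta\sim\mathcal N(0,1)$ so that w.h.p. it equals $m(1-\alpha)-\sqrt{m\alpha(1-\alpha)}\,\zeta+O(L)$.

**(F4)** [22] Let finitely many vectors $g_i$ in a Hilbert space have Gram matrix $\Lambda$, and let $\chi_i$ be independent uniform signs. For every vector $g$,
$$\mathbb P\Bigl(\bigl\|\textstyle\sum_i\chi_ig_i-g\bigr\|^2<\tfrac14\operatorname{tr}\Lambda\Bigr)\le2\exp\bigl(-c\operatorname{tr}\Lambda/\|\Lambda\|\bigr).$$

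The next two lemmas concern the Gaussian model. Call a random vector *admissible for $E$* if it is a function of $G_E$ and of variables independent of the records in $E$. In particular, $\hat w$ is admissible for every $E$.

**Lemma 1.** *Let $m=|E|\ge pL^4$ and let $w,w'$ be admissible. With high probability, if both are within $1/2$ of $w^*$, then for all $t,t'\in[q/2,2q]$,*
$$
|\mathsf d_E(w,t)|\le C\sqrt{mL},\qquad
|\mathsf d_E(w,t)-\mathsf d_E(w',t')|\le C\bigl(\sqrt{maL}+L\bigr),
$$
*where $a=\|w-w'\|+|t-t'|$.*

*Proof.* By (F1) we may assume that $H_E\preceq2mI$ and that $\rho_E(w),\rho_E(w')\in[1/2,2]$. Condition on $G_E$ and on the independent variables.

The records are centred Gaussian, so the law of their data matrix is invariant under left rotations. Hence the two residual vectors, divided by $\rho_E(w)$ and $\rho_E(w')$, have the joint law of $(\Xi T\beta,\Xi T\beta')$. Here $\Xi$ is a standard Gaussian $m\times2$ matrix, $T=(\Xi^\top\Xi/m)^{-1/2}$, and $\beta,\beta'\in\mathbb R^2$ are fixed unit vectors with $\|\beta-\beta'\|\le C\|w-w'\|$.

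With high probability $\|T-I\|\le\eta:=C\sqrt{L/m}$. Thus $\|T\beta\|=1+O(\eta)$, and
$$
\|T\beta\|^2-\|T\beta'\|^2=(\beta-\beta')^\top(T^2-I)(\beta+\beta')=O(\eta a).
$$
Put $s=t/\rho_E(w)$ and $s'=t'/\rho_E(w')$, so that $|s-s'|\le Ca$. The two counts are the numbers of rows of $\Xi$ in two slabs of $\mathbb R^2$. The slabs have Gaussian measures $F(s/\|T\beta\|)$ and $F(s'/\|T\beta'\|)$, and their symmetric difference has measure at most $Ca$.

The first measure is $F(s)+O(\eta)$. The difference of the two measures is $F(s)-F(s')+O(\eta a)$. Apply (F2) to slabs and to differences of slabs. Since $m\eta a\le C\sqrt{maL}$, both claims follow. ∎

**Lemma 2.** *The following hold with high probability.*

*(a) Let $E,w,w'$ be as in Lemma 1 and let $\sqrt{\bar p/m}\le\lambda\le\min(1,q)/2$. If $w,w'$ are within $\lambda$ of $w^*$ and $t,t'$ are within $\lambda$ of $q$, then*
$$
\mathsf c_E(w,t)-\mathsf c_E(w',t')=mF'(q)(t-t')+O\bigl(\sqrt{m\lambda L}+m\lambda^2\bigr).
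$$

*(b) We have $\|\hat w-w^*\|+|\hat t-q|\le C\sqrt{\bar p/n}$, and $\hat w=w^*+\frac1n\sum_ix_ie_i+O(\bar p/n)$.*

*(c) Put $h=x^\top H^{-1}x$. The set $\Gamma(x)$ is an interval whose endpoints are within $C\sqrt{\bar pL}/n$ of $x^\top\hat w\pm(1+h)\hat t$.*

*Proof.* (a) Expanding the square and using (F1) gives $\rho_E(w)=\rho_E(w^*)+O(\lambda^2)$, and likewise for $w'$. Also $\rho_E(w^*)=1+O(\lambda)$. Combine a Taylor expansion of $F$ with Lemma 1.

(b) The claims about $\hat w$ follow from $\hat w-w^*=H^{-1}\sum_ix_ie_i$ and (F1). For $\hat t$, apply the first bound of Lemma 1 to the whole sample at $t=q\pm C\sqrt{\bar p/n}$.

(c) The test residual is $u=(z-x^\top\hat w)/(1+h)$. The $i$-th training residual is $y_i-x_i^\top\hat w-u\,x_i^\top H^{-1}x$. Conditioning on the design gives $\max_i|x_i^\top H^{-1}x|\le\eta:=C\sqrt{\bar pL}/n$ w.h.p.

The $k$-th smallest absolute residual $t(u)$ is therefore $\eta$-Lipschitz, with $t(0)=\hat t$. On each half-line, $|u|-t(u)$ increases with $|u|$ at rate at least $1/2$. It vanishes at $|u|=\hat t+O(\eta)$. ∎

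### A.2 Proof of Theorem 2

Let $w^*=0$ and suppose that the algorithm has risk $\varepsilon$. By averaging we may fix its seed. Let $A$ be the first $m=\lfloor n/2\rfloor$ records and $B$ the remaining $m'$. Write $X_B,y_B$ for the design and labels of $B$.

Let $\sigma$ consist of three items:

- the memory state after $A$;
- the count $\mathsf c_A(0,q)$;
- the matrix $G_A$ rounded to precision $n^{-10}$, replaced by a default value if an entry exceeds $n^2$.

Thus $\sigma$ takes at most $2^{M'}$ values, where $M'=M+Cp^2L$.

**The query.** Put $\theta'=X_B^\top y_B/\|y_B\|$. This is a standard Gaussian vector independent of $y_B$. Let $\zeta$ be coupled to $\mathsf c_B(0,q)$ by (F3), using an independent uniform variable. Then $\theta=(\theta',\zeta)$ has the standard Gaussian law $\gamma$ on $\mathbb R^{p+1}$ and is independent of $A$.

Let $w_A$ be $1/n$ times the rounded value of $\sum_{i\in A}x_iy_i$. Define
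$$
t_A=q+\frac{k-\mathsf c_A(0,q)-m'(1-\alpha)}{nF'(q)},\qquad
\nu=\frac{\sqrt{m'}}n,\qquad \kappa=\frac{\sqrt{\alpha(1-\alpha)}}{F'(q)},
$$
$$
w_\theta=w_A+\nu\theta',\qquad t_\theta=t_A+\nu\kappa\zeta,\qquad \Psi_A(\theta)=\mathsf c_A(w_\theta,t_\theta).
$$
The centre $(w_A,t_A)$ is a function of $\sigma$. Norms of functions of $\theta$ are taken in $L^2(\gamma)$.

**Lemma 3.** *There are functions $f_\sigma$ such that*
$$
\mathbb E\|\Psi_A-f_\sigma\|^2\le C\bigl(n^2\varepsilon^2+\bar pL+(n\bar p)^{1/4}L^{3/2}\bigr).
$$

*Proof.* We work on the events of Lemmas 1 and 2. By Lemma 2(b) and $\|y_B\|=\sqrt{m'}+O(\sqrt L)$, we have $\|\hat w-w_\theta\|\le C\bar p/n$.

Apply Lemma 2(a) to $A$ and to $B$, comparing $(\hat w,\hat t)$ with $(0,q)$. Since
$$k=\mathsf c_A(\hat w,\hat t)+\mathsf c_B(\hat w,\hat t)\tag{2}$$
almost surely, this gives $n|\hat t-t_\theta|\le C\bigl(\bar p+(n\bar p)^{1/4}\sqrt L\bigr)$. Lemma 1 now yields
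$$
|\mathsf d_A(\hat w,\hat t)-\mathsf d_A(w_\theta,t_\theta)|^2\le C\bigl(\bar pL+(n\bar p)^{1/4}L^{3/2}\bigr).\tag{3}
$$

Consider an observer who knows $\sigma$, $B$, $\theta$ and $x$. The observer can finish running the algorithm, and can compute $\hat w$, $h$ and the relevant values of $\rho_A$ to within $n^{-5}$. Dividing the output radius by the computed value of $1+h$ and clipping to $[q/2,2q]$ gives a number $\tilde t$. By Lemma 2(c),
$$
|\tilde t-\hat t|\le C\bigl(\min\{d_H(\tilde\Gamma,\Gamma(x)),1\}+\sqrt{\bar pL}/n\bigr).
$$
The computed fit is admissible for $B$. Lemma 1 and the inequality $\sqrt{naL}\le na+L$ show that the observer knows $\mathsf c_B(\hat w,\hat t)$ to within $C(n|\tilde t-\hat t|+L)$. By (2), the observer knows $\mathsf d_A(\hat w,\hat t)$ to the same order of accuracy.

Adding $mF(t_\theta/\rho_A(w_\theta))$ and using (3) produces an estimate of $\Psi_A(\theta)$. Clip it to $[0,n]$, so that the exceptional events contribute negligibly. Its mean squared error satisfies the stated bound.

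Finally, take the conditional expectation of this estimate given $(A,\theta)$. It depends only on $(\sigma,\theta)$, and by Jensen's inequality its error is no larger. ∎

Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto Hermite degrees at least $D$. We use the standard relation between Hermite expansions and correlated Gaussians [23].

**Lemma 4.** *(a) Let $g,g'$ be bounded by $1$ and depend only on $\langle\xi,\theta\rangle$ and $\langle\xi',\theta\rangle$, respectively. Then $|\langle\Pi g,\Pi g'\rangle|\le|\cos(\xi,\xi')|^D$.*

*(b) Let $\xi$ be a unit vector. Let $S$ be an interval, possibly unbounded, of length at least $c_0/\sqrt D$ and with an endpoint in $[-C_0,C_0]$. Then*
$$\|\Pi\mathbf 1\{\langle\xi,\theta\rangle\in S\}\|^2\ge c/\sqrt D,$$
*where $c$ depends only on $c_0$ and $C_0$.*

*Proof.* (a) If $a_d,a'_d$ are the one-dimensional Hermite coefficients, the inner product equals $\sum_{d\ge D}a_da'_d\cos(\xi,\xi')^d$. Apply Cauchy–Schwarz.

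(b) Let $a_d$ be the Hermite coefficients of $\mathbf 1_S$. Let $Z,Z'$ be standard Gaussians with correlation $e^{-\tau}$. Then
$$
\omega(\tau):=\sum_d(1-e^{-d\tau})a_d^2=\mathbb P(Z\in S,\ Z'\notin S).
$$
Any given point separates $Z$ from $Z'$ with probability $O(\sqrt\tau)$, so $\omega(\tau)\le C\sqrt\tau$.

If $\sqrt\tau\le\min(1,|S|)$, then $\omega(\tau)\ge c\sqrt\tau$. Indeed, with probability at least $c\sqrt\tau$ the variable $Z$ lies in $S$ within $\sqrt\tau$ of the given endpoint. In that case $Z'$ crosses the endpoint with probability bounded below.

For $d<D$ we have $1-e^{-d\tau}\le2D\tau(1-e^{-d/D})$. Hence
$$
\sum_{d\ge D}a_d^2\ge\omega(\tau)-2D\tau\,\omega(1/D)\ge c\sqrt\tau-C\tau\sqrt D.
$$
Choose $\tau$ to be a sufficiently small constant multiple of $1/D$. ∎

We now bound the left side of Lemma 3 from below.

**Typical inputs.** With $\Phi$ the standard normal distribution function, define
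$$
I=\{i\in A:0\le\Phi(y_i)-\Phi(q)<\sqrt{p/n}\},
$$
$$
\xi_i=(x_i,\kappa),\qquad \beta_i=(y_i-x_i^\top w_A-t_A)/\nu .
$$
For suitable constants, the following hold together with probability at least $0.9$.

- **(T1)** $cN\le|I|\le CN$, $\|w_A\|\le C\sqrt{p/n}$ and $|t_A-q|\le C/\sqrt n$.
- **(T2)** $\|\xi_i\|\le C\sqrt{\bar p}$ and $|x_i^\top w_A|\le q/4$ for all $i\in A$.
- **(T3)** At least half of the indices $i\in I$ are *central*, meaning $|\beta_i|\le C\|\xi_i\|$.

Property (T1) follows from Chebyshev's and Markov's inequalities. For (T2), separate the $i$-th summand of $w_A$ from the rest. This gives $|x_i^\top w_A|\le C(\sqrt{\bar pL/n}+\bar p\sqrt L/n)=o(1)$.

For (T3), note that $I$ is independent of the design. By (F1),
$$\sum_{i\in I}(x_i^\top w_A)^2\le C|I|\,\|w_A\|^2.$$
Thus nine tenths of the indices in $I$ have $|\beta_i|\le C\sqrt p$. With probability $0.99$, nine tenths also have $\|x_i\|\ge c\sqrt p$.

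For $i\in I$, put $g_i(\theta)=\mathbf 1\{\langle\xi_i,\theta\rangle\ge\beta_i\}$. This is the indicator of $y_i-x_i^\top w_\theta\le t_\theta$. On typical inputs, the event $y_i-x_i^\top w_\theta<-t_\theta$ has Gaussian measure at most $\exp(-cn/\bar p)$. Therefore
$$
\Psi_A=\mathsf c_{A\setminus I}(w_\theta,t_\theta)+\sum_{i\in I}g_i+O(n^{-5})\quad\text{in }L^2(\gamma).\tag{4}
$$

**Case 1: $p\ge C_1L$, with $C_1$ a large constant.** Add to typicality the requirements $\|x_i\|^2\ge p/2$ and $|\cos(\xi_i,\xi_j)|\le1/10$ for all distinct $i,j\in A$. They fail with probability $o(1)$. Take $D=\lceil100L\rceil$, so that $0.9^D\le n^{-10}$.

Condition on all labels in $A$ and on the covariates outside $I$. The covariates in $I$ remain independent Gaussians. Fix a value of $\sigma$. Let $\mathcal S$ be the set of typical choices of $(x_i)_{i\in I}$ that produce this value and satisfy
$$\|\Psi_A-f_\sigma\|^2\le c_1N/\sqrt L .$$

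Take two members of $\mathcal S$, the second denoted by primes. Put $U=\Pi\sum_{i\in I}g_i$ and $U'=\Pi\sum_{i\in I}g_i'$. The first term of (4) is the same for both, so $\|U-U'\|^2\le5c_1N/\sqrt L$. Lemma 4, (T3) and near-orthogonality give $\|U\|^2,\|U'\|^2\ge cN/\sqrt L$. For small $c_1$ it follows that
$$\langle U,U'\rangle\ge cN/\sqrt L .$$

Pairs $(i,j)$ with $|\cos(\xi_i,\xi'_j)|<0.9$ contribute at most $n^{-8}$ to this inner product in total. Every other pair contributes at most $1$. Each $i$ belongs to at most one such pair, because the $\xi'_j$ are nearly orthogonal. Hence at least $r=\lceil cN/\sqrt L\rceil$ indices $i$ satisfy $|\cos(\xi_i,\xi_j')|\ge0.9$ for some $j$.

Hold the primed member fixed. For a given $i$, the last condition together with $\|x_i\|^2\ge p/2$ has probability at most $2ne^{-p/8}$, by the Gaussian tail bound. Independence gives
$$
\mathbb P(\mathcal S)\le(2n^2e^{-p/8})^r\le\exp(-cpN/\sqrt L).
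$$
Since $p\le N/L^3$, we have $M'\le CpN/L^2$. The union of these sets over all values of $\sigma$ therefore has probability $o(1)$. Consequently
$$
\mathbb E\|\Psi_A-f_\sigma\|^2\ge cN/\sqrt L.\tag{5}
$$

**Case 2: $p<C_1L$.** Now $M'\le CN/L^4$. Set
$$
\delta=M'^{-1/(p+1)}L^{-4},\qquad \Delta=L^{5/2}\delta,\qquad D=\lceil L/\delta^2\rceil .
$$
Add one requirement to typicality.

- **(T4)** For each $i\in I$, at most $C(L+L^2\sqrt n\,\Delta^{p+1})$ indices $j\in I$ satisfy both $\|x_i-x_j\|_\infty\le\Delta$ and $|y_i-y_j|\le L^2\Delta/\sqrt n$.

Given record $i$, the expected number of other such indices is at most $L^2\sqrt n\,\Delta^{p+1}$. So (T4) holds w.h.p. by a Chernoff bound.

Divide the range of $\Phi(y_i)$ that defines $I$ into an even number of equal intervals, of length comparable to $\delta/\sqrt n$. Pair consecutive intervals by translation. Each label in $I$ then belongs to a pair $y_i^-<y_i^+$ whose gap is comparable to $\delta/\sqrt n$.

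Condition on these pairs, on all covariates in $A$, and on the labels outside $I$. The choices within the pairs are independent uniform signs $\chi_i$. Fix a value of $\sigma$ produced by at least one typical choice. Then
$$\sum_{i\in I}g_i=\text{(a fixed function)}-\frac12\sum_{i\in I}\chi_i\varphi_i ,$$
where $\varphi_i$ is the indicator that $\langle\xi_i,\theta\rangle$ lies in a fixed interval of length comparable to $\delta$.

Since $\kappa\le\|\xi_i\|\le C\sqrt L$, we have $\|\varphi_i\|^2\le C\delta$. For indices that are central in the given typical choice, Lemma 4(b) gives $\|\Pi\varphi_i\|^2\ge c\delta/\sqrt L$. We next select many of these indices whose Gram matrix has small operator norm.

The last coordinate of every $\xi_i$ is $\kappa$. Therefore
$$
|\sin(\xi_i,\xi_j)|=\frac{\|\xi_i\wedge\xi_j\|}{\|\xi_i\|\|\xi_j\|}\ge\frac{c\|x_i-x_j\|}{L}.
$$
By Lemma 4(a), $|\langle\Pi\varphi_i,\Pi\varphi_j\rangle|\le n^{-10}$ whenever $\|x_i-x_j\|\ge s:=CL\delta$.

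Partition $\mathbb R^p$ by a randomly shifted grid of cubes of side $\Delta$. A given point is within $s$ of a wall with probability at most $2ps/\Delta\le1/2$. Choose a shift for which at least half of the central indices are farther than $s$ from every wall, and select those indices.

Let $\Lambda$ be the Gram matrix of the selected vectors $\Pi\varphi_i$. Up to an error $n^{-9}$ in operator norm, it is block diagonal with one block per cube. Also
$$\operatorname{tr}\Lambda\ge cN\delta/\sqrt L .$$

Because $\Pi$ is a contraction, each block is dominated by the Gram matrix of the corresponding $\varphi_i$. Suppose that $i,j$ lie in one cube and that $\varphi_i\varphi_j\neq0$ at a point with $\|\theta\|\le C\sqrt L$. Then $|\beta_i-\beta_j|\le CL\Delta$, and (T1) gives $|y_i-y_j|\le CL\Delta/\sqrt n$. The complement of this ball has measure at most $n^{-10}$. Bounding row sums by (T4) yields
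$$
\|\Lambda\|\le C\delta\bigl(L+L^2\sqrt n\,\Delta^{p+1}\bigr).
$$
Since $p\ge2$, we have $\Delta^{-(p+1)}\ge M'L^{9/2}$. Thus
$$
\frac{\operatorname{tr}\Lambda}{\|\Lambda\|}\ge c\min\Bigl\{\frac N{L^{3/2}},\frac{\Delta^{-(p+1)}}{L^{5/2}}\Bigr\}\ge cL^2M'.
$$

Condition on the unselected signs, apply $\Pi$ to (4), and use (F4). For small $c_2$, the probability of a typical choice that produces this $\sigma$ and has $\|\Psi_A-f_\sigma\|^2\le c_2N\delta/\sqrt L$ is at most $2\exp(-cL^2M')$. The union over all $\sigma$ has probability $o(1)$. Using $M'\le CL^3M$ and $p\ge2$, we obtain
$$
\mathbb E\|\Psi_A-f_\sigma\|^2\ge cN\delta/\sqrt L\ge cNM^{-1/(p+1)}L^{-11/2}.\tag{6}
$$

**Completion.** In Case 1, the last two terms in Lemma 3 are $o(N/\sqrt L)$, because $p\le N/L^3$. In Case 2 they are $n^{1/4+o(1)}$, while the right side of (6) is at least $n^{1/3-o(1)}$. In both cases they can be absorbed. Lemma 3 with (5) or (6) gives $\varepsilon\ge cR(M)L^{-11/4}\ge R(M)/L^3$. ∎

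### A.3 Proof of Theorem 3

Keep $A$, $B$ and a fixed seed as above, and let $\varepsilon$ be the risk. Let $\mathcal X$ be the event that the spectra of $H_A$ and $H_B$ lie in $[n/4,n]$. It holds w.h.p. On $\mathcal X$, the variable $x^\top\hat w$ has bounded conditional moments given the design, and it lies in $[-1,1]$ w.h.p.

Let $\mu$ be the midpoint of the output, clipped to $[-1,1]$. Lemma 2(c) gives
$$
\mathbb E\bigl[(\mu-x^\top\hat w)^2\mathbf 1_{\mathcal X}\bigr]\le C\varepsilon_1^2,\qquad \varepsilon_1=\varepsilon+\sqrt{pL}/n .
$$
Given $A$ and $X_B$, the vector $\vartheta=H_B^{-1/2}X_B^\top y_B$ is standard Gaussian, and
$$
x^\top\hat w=x^\top H^{-1}\sum_{i\in A}x_iy_i+x^\top H^{-1}H_B^{1/2}\vartheta .
$$
The products of a coordinate of $x$ with a coordinate of $\vartheta$ are orthonormal, and orthogonal to the first term. The matrix $T=\mathbb E[\mu\,x\vartheta^\top\mid A,X_B]$ depends only on $X_B$ and the memory state after $A$. By Bessel's inequality,
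$$
\mathbb E\bigl[\|T-H^{-1}H_B^{1/2}\|_F^2\mathbf 1_{\mathcal X}\bigr]\le C\varepsilon_1^2 .
$$
We can therefore fix $X_B$ so that, with probability at least $1/2$ over $A$, the event $\mathcal X$ holds and this Frobenius norm is at most $C\varepsilon_1$.

Suppose two such inputs $A,A'$ have the same memory state. The identity $H-H'=H(H'^{-1}-H^{-1})H'$ gives
$$\|H_A-H_{A'}\|_F\le Cn^{3/2}\varepsilon_1 .$$

Split the $p$ coordinates into two nearly equal groups. The off-diagonal block of $H_A$ has $d=\lfloor p/2\rfloor\lceil p/2\rceil\ge p^2/5$ entries. Conditional on the design columns of the first group, this block is Gaussian. Its covariance is at least $(n/4)I_d$ whenever those columns are compatible with $\mathcal X$.

Multiplying the maximal density by the volume of a $d$-dimensional ball shows that the inputs associated with one memory state have probability at most $(Cn\varepsilon_1/p)^d$. If $\varepsilon_1\le cp/n$ with $c$ small, this is at most $4^{-d}$. Then $1/2\le2^{M-2d}$, contradicting $M\le p^2/5$.

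Hence $\varepsilon_1\ge cp/n$. Since $p\ge L^2$, we have $\sqrt{pL}=o(p)$, and the theorem follows. ∎

### A.4 Proof of Theorem 4

We first show that w.h.p., for every $j$,
$$
\max_{i\le n}|x_i^\top(w_j-w^*)|\le\lambda_j/10,\tag{7}
$$
$$
\bigl|(\text{the $k_j$-th smallest of }|e_1|,\dots,|e_{n_j}|)-q\bigr|\le\lambda_j/10.\tag{8}
$$
Inequality (8) follows from Hoeffding's inequality and the lower bound on the density.

For (7), optimality of $w^*$ gives $\mathbb E[x_1e_1]\in\partial\Omega(w^*)$. By (F1), the objective defining $w_j$ is $n_j/(2K)$-strongly convex and has a subgradient at $w^*$ of norm at most $C\sqrt{n_j\bar p}$. Hence $\|w_j-w^*\|\le C\sqrt{\bar p/n_j}$. The same holds for the fit $w_j^{-i}$ obtained by removing the $i$-th loss term.

For $i>n_j$, independence gives $|x_i^\top(w_j-w^*)|\le C\sqrt{\bar pL/n_j}$. For $i\le n_j$, it gives this bound with $w_j^{-i}$ in place of $w_j$. In particular $|y_i-x_i^\top w_j^{-i}|\le C\sqrt L$, and strong convexity yields
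$$
|x_i^\top(w_j-w_j^{-i})|\le C\sqrt L\,\|x_i\|^2/n_j\le C\bar p\sqrt L/n_j .
$$
Both bounds are $o(\lambda_j)$, which proves (7).

**The pass.** We show by induction that $q_j$ is the $k_j$-th smallest absolute residual of $w_j$ among all of the first $n_j$ records. This is clear for $j=0$.

If it holds at $l<j$, then $|q_l-q|\le\lambda_l/5$ by (7) and (8). A record discarded from $E_{l+1}$ therefore has $\bigl||e_i|-q\bigr|>0.7\lambda_l\ge0.7\lambda_j$, on the side recorded by the algorithm. Its absolute residual at $w_j$ is more than $0.6\lambda_j$ from $q$, on that same side. The required order statistic is within $0.2\lambda_j$ of $q$. It is therefore the $(k_j-\ell)$-th smallest value in the buffer, which completes the induction.

A stored record of $E_{l+1}$ has $\bigl||e_i|-q\bigr|\le1.3\lambda_l$. By the density bound and a Chernoff bound, there are at most $Cn_l\lambda_l$ such records. The total is at most $n_0+CL^2\sum_l\sqrt{pn_l}\le CL^2N$.

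**The queries.** Put $u=z-x^\top w(z)$. The vector $ux$ is a subgradient of (1) at $w(z)$, so $\|w(z)-\hat w\|\le2K|u|\|x\|/n$. For $\|x\|\le L\sqrt p$, every training residual thus differs from its value at $\hat w$ by at most $\eta|u|$, where $\eta=pL^2/n\le1/2$. The same is true of their order statistics.

If $|u|>2\hat t$, then $|u|>\hat t+\eta|u|$ and $z\notin\Gamma(x)$. The algorithm also rejects.

If $|u|\le2\hat t$, every absolute residual and the threshold move by at most $2\eta\hat t$. A record whose absolute residual at $\hat w$ is more than $4\eta\hat t$ from $\hat t$ stays on the same side of the threshold. This includes the records removed in Step 3. It also includes those discarded earlier, since $4\eta\hat t<0.4\lambda_J$. The algorithm therefore decides correctly.

Finally, the sets $\{(x_i,y_i):\bigl||y_i-x_i^\top w|-t\bigr|\le a\}$ form a class of VC dimension $O(p)$, and each has probability at most $4Ka$. By (F2), Step 3 retains at most $C(n\eta+pL)\le CpL^2$ records. ∎

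### A.5 Proof of Theorem 5

All statements in this proof hold w.h.p. The exceptional events contribute negligibly to the risk.

**The pilots.** By definition,
$$
n_j(v_{j+1}-w^*)=\sum_{i\le n_j}x_ie_i+\sum_{l\le j}(m_lI-H_l)(v_l-w^*).
$$
Suppose that $\|v_l-w^*\|\le\lambda_l$ for $1\le l\le j$. By (F1) and $\|w^*\|\le1$, the last sum has norm at most
$$C\sqrt{n_0\bar p}+C\sum_{l=1}^j\sqrt{n_l\bar p}\,\lambda_l\le CpL^{7/2}.$$
Since $n_j\ge pL^5$, it follows that $\|v_{j+1}-w^*\|\le CL\sqrt{p/n_j}$. This proves $\|v_j-w^*\|\le\lambda_j$ for $1\le j\le J$ by induction. Taking $j=J$ in the identity and using Lemma 2(b) also gives $\|v_{J+1}-\hat w\|\le CpL^{7/2}/n$.

**First-order sketch.** Apply Lemma 2(a) to each block $j\ge1$, with $\lambda=\lambda_j$, comparing $(\hat w,\hat t)$ with $(v_j,q)$. Sum over the blocks, and bound the contribution of $E_0$ by $O(n_0)$. This gives
$$
n|\tilde t-\hat t|\le Cn_0+C\sum_{j\ge1}\bigl(\sqrt{m_j\lambda_jL}+m_j\lambda_j^2\bigr)\le C\bigl(pL^5+L^{3/2}\sqrt N\bigr).
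$$
Also $h\le C\bar p/n$ and $|x^\top(v_{J+1}-\hat w)|\le CpL^4/n$. Lemma 2(c) gives the stated risk. The state consists of $O(p)$ numbers.

**Second-order sketch.** The nets depend only on earlier blocks and have at most $n^2$ points. Apply Lemma 1 to $\hat w$ and each net point, with a union bound. For $E_0$, use the first inequality of that lemma. Uniformly over $|t-q|\le\lambda_J$,
$$
|\hat{\mathsf c}(t)-\mathsf c(\hat w,t)|\le C\sqrt{n_0L}+C\sum_{j\ge1}\bigl(\sqrt{m_ja_jL}+L\bigr)\le W,
$$
where $W=C\bigl(\sqrt p\,L^3+L^{3/2}\sqrt N\,M_0^{-1/(2p+2)}\bigr)$.

Since $\mathsf c(\hat w,\hat t)=k$, the choice of $\tilde t$ gives $|\mathsf c(\hat w,\tilde t)-k|\le2W+1$. Lemma 1 with $w=w'=\hat w$ gives
$$|\mathsf c(\hat w,\tilde t)-k|\ge cn|\tilde t-\hat t|-CL.$$
Hence $|\tilde t-\hat t|\le CW/n$, and by Lemma 2(c) the risk is at most $CW/n$.

For $M\le pN$ we have $\sqrt p/n\le CR(M)$. Indeed, if $p\ge L$, then $M^{1/(2p+2)}\le e$ and $N\ge p$. If $p<L$, then $nR(M)\ge cN^{1/3}$. Also $M_0^{-1/(2p+2)}\le CL^{1/2}M^{-1/(2p+2)}$. The risk is therefore at most $CL^3R(M)$. The state consists of $O(L(p^2+M_0))$ numbers.

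**Precision.** Store real numbers to precision $n^{-b'}$, with $b'$ a large constant, and keep counters as integers. On the events above, stored quantities have polynomial size and the Gram matrices are well conditioned. The resulting errors in the pilots, $\hat w$, $h$ and $\rho_j$ are at most $n^{C-b'}$, which is negligible. Each number takes $O(L)$ bits, and the memory bounds follow. ∎

### A.6 Proof of Theorem 1

The lower bounds follow from Theorems 2 and 3. The range in part 1 is nonempty only if $p\ge L^{10}$, so Theorem 3 applies there.

The upper bounds in parts 1 and 2 follow from Theorem 5. For part 1 we use $R(1)\le2R(M)$ when $M\le p^2$.

For part 3, run Algorithm 1 with stored numbers rounded to precision $n^{-b'}$, stopping if the memory limit is exceeded. By Theorem 4 it needs $O(pNL^3)$ bits w.h.p. The inequalities used to discard records have slack at least $1/n$, so they survive rounding. Also $\|x\|\le L\sqrt p$ w.h.p.

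Rounding changes the function $t(u)$ in the proof of Lemma 2(c) by at most $n^{C-b'}$ on the relevant range. Since $|u|-t(u)$ increases at rate at least $1/2$, the endpoints change by $O(n^{C-b'})$. Taking $b'$ large and the failure probability $O(n^{-2b-1})$ gives $\mathcal E(M)\le n^{-b}$. ∎
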